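# An Optimal Algorithm for Decentralized Unbalanced Convex-Concave Finite-Sum Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized finite-sum minimax optimization with a $\mu_x$-strongly-convex-$\mu_y$-strongly-concave objective, $\mu_x\le\mu_y$, under global and mean-squared smoothness. We give one algorithm that is optimal among linear-span first-order methods, up to universal constants, in oracle calls, computation rounds and communication rounds simultaneously. Compared with the near-optimal method of Chen, Wei, Ye and Luo, it gains a factor of up to $\sqrt{\mu_y/\mu_x}$ in each measure, and no logarithmic gap remains. For networks with $m$ nodes and characteristic number $\chi\ge2$, the worst-case communication complexity is
$$\Theta\left(\sqrt\chi\,\log\Big(1+\frac m{\sqrt\chi}\Big)\frac{L}{\sqrt{\mu_x\mu_y}}\log\frac1\epsilon\right).$$
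The network logarithm is necessary even when the two smoothness parameters coincide. Hence the previous communication lower bound cannot be attained in general.

## 1 Introduction

This paper concerns a network of $m\ge2$ nodes that jointly solve
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y):=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n f_{i,j}(x,y),\tag{1}$$
where node $i$ holds $f_{i,1},\dots,f_{i,n}$. The average $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. The components need not be convex or concave. Such problems arise in robust learning and in games, where the two moduli often come from unrelated regularizers.

On one machine, an $L$-smooth problem requires $\Theta(L/\sqrt{\mu_x\mu_y}\cdot\log(1/\epsilon))$ full gradients [2, 3]. Variance reduction lowers the cost for finite sums [4, 5]. On a network there are three costs to control: local incremental first-order oracle (LIFO) calls, parallel computation rounds, and communication rounds.

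Chen, Wei, Ye and Luo [1] bounded all three in terms of the global smoothness $L$ and the mean-squared smoothness $\bar L$. For $\mu_x=\mu_y$, their method DIVERSE is within a logarithmic factor of their lower bound in each measure. They left unequal moduli to future work.

We resolve the unequal case and close the three logarithmic gaps. Replacing $f$ by $-f$ and exchanging the variables if necessary, assume $\mu_x\le\mu_y$. Let $\chi$ be the inverse spectral gap of the mixing matrix, and put
$$N=mn,\qquad \kappa=\frac L{\sqrt{\mu_x\mu_y}},\qquad \lambda=\min\Big\{L,\frac{\bar L}{\sqrt N}\Big\},\qquad \Lambda=\sqrt{\frac\lambda{\mu_x}}+\frac\lambda{\sqrt{\mu_x\mu_y}},$$
$$Q=N+N\Big(\Lambda+\frac1{\log(e+\mu_x/\lambda)}\Big)\log\frac1\epsilon,\qquad \Delta=\sqrt\chi\,\log\Big(1+\frac m{\sqrt\chi}\Big).$$

We propose a decentralized accelerated proximal point method with multilevel estimation (DAPPLE). It uses $O(Q)$ LIFO calls, $O(Q/m+\kappa\log(1/\epsilon))$ computation rounds and $O(\Delta\kappa\log(1/\epsilon))$ communication rounds. We prove a matching lower bound for each quantity. Throughout, $O$, $\Omega$ and $\Theta$ hide only universal constants.

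## 2 Preliminaries

We first state the assumptions and then discuss earlier results.

### 2.1 Problem Setup

Write $z=(x,y)$ and $g_{i,j}=(\nabla_xf_{i,j},-\nabla_yf_{i,j})$, and let $g$ be the average of the $g_{i,j}$. The norm $\|\cdot\|$ is Euclidean. The parameters $0<\mu_x\le\mu_y\le L\le\bar L$ are known. Apart from the unequal moduli, the assumptions are those of [1].

**Assumption 2.1.** The function $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$.

**Assumption 2.2.** The operator $g$ is $L$-Lipschitz.

**Assumption 2.3.** For all $z,z'$, we have $\frac1N\sum_{i,j}\|g_{i,j}(z)-g_{i,j}(z')\|^2\le\bar L^2\|z-z'\|^2$.

**Assumption 2.4.** The mixing matrix $W$ is symmetric and entrywise nonnegative, and $w_{ij}>0$ exactly when $i=j$ or $i,j$ are adjacent. Moreover, $0\preceq W\preceq I$ and $\ker(I-W)=\operatorname{span}(\mathbf 1)$.

We set $\chi=1/(1-\lambda_2(W))$ and denote the saddle point by $z^*$. Given a common initial point $z^0$, a random point $z$ is *$\epsilon$-suboptimal* if $\mathbb E\|z-z^*\|^2\le\epsilon\|z^0-z^*\|^2$.

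**Table 1.** Complexity bounds, with $\ell_\epsilon=\log(1/\epsilon)$ and the logarithms suppressed in [1] written out.

| Result | LIFO calls | Computation rounds | Communication rounds |
|---|---|---|---|
| DIVERSE [1] | $O\big(N(1+\frac\lambda{\mu_x})\ell_\epsilon\big)$ | $O\big((n+\frac{n\lambda+L\log m}{\mu_x})\ell_\epsilon\big)$ | $O\big(\frac{\sqrt\chi L}{\mu_x}\log(\frac{N\bar L}{\mu_x})\ell_\epsilon\big)$ |
| Lower bounds [1], $\mu_x=\mu_y$ | $\Omega\big(N+\frac{N\lambda}{\mu_x}\ell_\epsilon\big)$ | $\Omega\big(n+\frac{n\lambda+L}{\mu_x}\ell_\epsilon\big)$ | $\Omega\big(\frac{\sqrt\chi L}{\mu_x}\ell_\epsilon\big)$ |
| Theorem 3.7 | $O(Q)$ | $O(Q/m+\kappa\ell_\epsilon)$ | $O(\Delta\kappa\ell_\epsilon)$ |
| Theorems 4.2–4.4 | $\Omega(Q)$ | $\Omega(Q/m+\kappa\ell_\epsilon)$ | $\Omega(\Delta\kappa\ell_\epsilon)$ |

### 2.2 Related Work

The closest work is [1]. Before it, Kovalev et al. [6] obtained optimal rates in terms of local smoothness, assuming that every local operator is strongly monotone. Metelev et al. [7] treated unequal moduli over networks when the coupling is bilinear.

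For unbalanced finite sums on one machine, Luo et al. [5] match the lower bounds of Han et al. [8] up to logarithms. Their method samples one component per step, so it does not give the optimal number of rounds. For minimization, Hannah et al. [9] found a logarithmic speedup on well-conditioned sums, analogous to the last term of $Q$.

Our algorithm builds on several known ideas:

- Kovalev and Gasnikov [3] recast an unbalanced saddle problem as a jointly convex one. Our envelope is a smoothed version of their reformulation.
- Multilevel estimation of proximal points is due to Asi et al. [10]. Carmon et al. [11] used it to remove the logarithm from Catalyst, and Alacaoglu et al. [12] applied it to resolvents.
- Zhou [13] treats the error in a stored operator value as a constant shift of the problem, as we do.
- Exact averaging in time proportional to the diameter is classical [14, 15].

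What we add is a way to combine these ideas that keeps both the total work and the number of sequential batches optimal in every regime.

Our lower bounds start from the chains of [2, 5, 14]. Kovalev et al. [16], as described in [17], used subdivided expanders to show that a factor $\log(L_l/L)$ is necessary in decentralized minimization, where $L_l$ is the largest local smoothness constant. Yarmoshik and Klimenko [17] extended this to time-varying networks. We use the same kind of graph as [16]. However, placing the chain on two small sets of nodes, as in [17], forces $\bar L\gg L$. The case $\bar L=L$ requires different functions.

## 3 Algorithm and Complexity Analysis

Section 3.1 describes the method and Section 3.2 analyzes it. The proofs are in Appendices A and B.

### 3.1 Algorithm Design

The nodes share a random seed, and node 1 is distinguished. Let the integer $D$ be an upper bound on the network diameter. Then $P=W^D$ has positive entries, and one preliminary computation of $Pe_1$ tells node $i$ the number $P_{i1}$. With $\Pi=\operatorname{diag}(Pe_1)$,
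$$\tfrac1m\,\Pi^{-1}P\,e_1e_1^\top P\,\Pi^{-1}=\tfrac1m\mathbf 1\mathbf 1^\top.\tag{2}$$
Thus $2D$ multiplications by $W$, together with local rescaling, compute an exact average. All nodes can therefore hold the same iterates.

The basic operation is a *batch* $\mathrm{Diff}_b(z,z')$, which averages sampled differences $g_{i,j}(z)-g_{i,j}(z')$. After rounding $b$ up to an integer, we draw fresh samples as follows.

- If $b\ge N$, use all components.
- Otherwise, if $b>m$, each node draws $\lceil b/m\rceil$ independent uniform indices.
- Otherwise, choose a uniform set of $b$ nodes, each of which draws one uniform index.

The *size* of the batch is $\min\{\lceil b\rceil,N\}$.

An *auxiliary problem* is a function
$$F=f+\tfrac{\tau_x}2\|x\|^2+\tfrac{\tau_y}2\|y\|^2+\text{an affine function},\qquad|\tau_x|,|\tau_y|\le2L,$$
with designated moduli $0<\mu\le\nu\le L$ of strong convexity and strong concavity. Its gradient operator $G$ is $3L$-Lipschitz. When working on $F$, we add the known linear terms to $\mathrm{Diff}_b$, so that it estimates $G(z)-G(z')$. We denote the saddle point of $F$ by $z_F$ and put
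$$|z|_F^2=\|x\|^2+(\nu/\mu)\|y\|^2\ge\|z\|^2.$$

A *$\delta$-solver* for $F$ receives a point $s$ and a vector $h$, and accesses the data only through batches. It is not told the affine part of $F$. For every affine part, if $h=G(s)$, its output must satisfy
$$\mathbb E|z-z_F|_F^2\le\delta\|s-z_F\|^2.$$
Consequently, an inexact input $h=G(s)+\xi$ is an exact input for the problem with operator $G+\xi$. A procedure has *cost* $(S,R)$ if, on every input, its expected total batch size is at most $S$ and its expected number of batches is at most $R$.

For moduli $(\sigma,\sigma)$, the solver $\mathrm{EG}(s,h)$ starts at $z=s$ and repeats the extragradient step
$$w=z-\eta\big(h+\mathrm{Diff}_b(z,s)\big),\qquad z\leftarrow z-\eta\big(h+\mathrm{Diff}_b(w,s)\big)$$
$\lceil180L/\sigma\rceil$ times, with $\eta=1/(9L)$ and $b=768\bar L^2/(L\sigma)$.

Algorithm 1 iterates a solver and turns it into an unbiased estimator.

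> **Algorithm 1.** $\mathrm{Refine}(\mathcal A,s,h,J)$, where $\mathcal A$ is a solver for $F$
>
> 1. Set $z_0=s$.
> 2. For $j=1,\dots,J$, set $b_j=25\cdot9^j\bar L^2/\mu^2$ and $z_j=\mathcal A\big(z_{j-1},\,h+\mathrm{Diff}_{b_j}(z_{j-1},s)\big)$.
> 3. Return $z_J$.
>
> $\mathrm{Debias}(\mathcal A,s,h)$ draws $J\ge1$ with $\Pr(J=j)=2^{-j}$, runs $J+1$ steps of Refine, and returns $z_1+2^J(z_{J+1}-z_J)$.

To exploit unequal moduli, fix $\beta\in[\mu/2,\nu/2]$ and define
$$\|z\|_\beta^2=\beta\|x\|^2+\tfrac\nu2\|y\|^2,\qquad F_c(z)=F(z)+\tfrac12\|z-c\|_\beta^2,\qquad\varphi(c)=\min_x\max_yF_c(x,y).$$
The added term is convex in both variables. We give $F_c$ the moduli $(\beta,\nu/2)$. The functions $F_c$ differ only in their affine parts, so one solver serves all of them. Algorithm 2 is an accelerated gradient method on the envelope $\varphi$.

> **Algorithm 2.** $\mathrm{Accel}(\mathcal A,s,h,\beta,T,b)$, where $\mathcal A$ is a solver for the $F_c$
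>
> 1. Set $u_0=w_0=s$.
> 2. For $t=1,\dots,T$:
>    - $c_t=\frac{t-1}{t+1}u_{t-1}+\frac2{t+1}w_{t-1}$
>    - $h_t=h+\mathrm{Diff}_b(c_t,s)$, with the difference taken for $F$
>    - $v_t=c_t-\mathrm{Debias}(\mathcal A,c_t,h_t)$
>    - $w_t=w_{t-1}-\frac t{32}v_t$ and $u_t=\frac{t-1}{t+1}u_{t-1}+\frac2{t+1}w_t$
> 3. Return $u_T$.

The complete method uses the solver $\mathcal A_f$ that Lemma 3.6 assembles from these routines.

> **Algorithm 3.** DAPPLE
>
> 1. Set $z=z^0$, $k=\lceil\log_9(1/\epsilon)\rceil$ and $J=\max\{1,\lfloor\log_3(\mu_x/\lambda)\rfloor\}$.
> 2. While $k>0$: compute $g(z)$, then set $z\leftarrow\mathrm{Refine}(\mathcal A_f,z,g(z),\min\{J,k\})$ and $k\leftarrow k-J$.
> 3. Every node outputs $z$.

### 3.2 Complexity Analysis

Assumptions 2.1–2.4 hold throughout. The first lemma relates batches to the three costs.

**Lemma 3.1.** *The estimator $\mathrm{Diff}_b(z,z')$ is unbiased, with variance at most $\bar L^2\|z-z'\|^2/b$. A sequence of $R$ batches of total size $S$ takes $O(S)$ LIFO calls, $O(S/m+R)$ computation rounds and $O(DR)$ communication rounds. One can take $D=O(\Delta)$.*

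The next three lemmas analyze the routines.

**Lemma 3.2.** *For moduli $(\sigma,\sigma)$, EG is a $1/72$-solver of cost $O\big(\min\{\bar L^2/\sigma^2,NL/\sigma\},\,L/\sigma\big)$.*

**Lemma 3.3.** *Let $\mathcal A$ be a $1/36$-solver for $F$ of cost $(S,R)$ with $R\ge1$, and let $h=G(s)$. The iterates of Refine satisfy $\mathbb E|z_j-z_F|_F^2\le9^{-j}\|s-z_F\|^2$ for $j\ge1$. The output $\tilde z$ of Debias satisfies*
$$\mathbb E\tilde z=z_F,\qquad\mathbb E|\tilde z-z_F|_F^2\le\tfrac35\|s-z_F\|^2.$$
*The cost of Debias is $O\big(S+\min\{N,N^{3/4}\sqrt{\bar L/\mu}\},\,R\big)$.*

**Lemma 3.4.** *Let $\mathcal A$ be a $1/36$-solver for the $F_c$, let $h=G(s)$, and let $b\ge\min\{N,T^3\bar L^2/\beta^2\}$. Then Accel satisfies*
$$\mathbb E|u_T-z_F|_F^2\le\frac{384}{\mu T^2}\|s-z_F\|_\beta^2.$$

When $\mu_y\gg\lambda$, a full gradient at each accelerated step is too expensive, so $h_t$ must be sampled. Proximal points depend nonlinearly on $h_t$, and $v_t$ is then a biased gradient of $\varphi$ at $c_t$. The proof of Lemma 3.4 handles this by viewing the sampling error as a centered displacement of $c_t$. This leads to the following solver.

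**Lemma 3.5.** *If $|\tau_x|,|\tau_y|\le L$ and $\mu\ge\bar L/(2\sqrt N)$, then $F$ has a $1/72$-solver of cost $O\big(N^{3/4}\sqrt{\bar L/\mu},\,L/\sqrt{\mu\nu}\big)$.*

We then cover all positions of $\lambda$ relative to the two moduli.

**Lemma 3.6.** *The function $f$, with designated moduli $(\mu_x,\mu_x)$, has a $1/36$-solver $\mathcal A_f$ that uses $O(\kappa)$ batches of total size $O(N\Lambda)$ on every run.*

Lemmas 3.1, 3.3 and 3.6 give the main result.

**Theorem 3.7.** *Under Assumptions 2.1–2.4, for every $\epsilon\in(0,1/2]$, DAPPLE returns an $\epsilon$-suboptimal solution at each node. On every run it uses*

- *$O(Q)$ LIFO calls,*
- *$O(Q/m+\kappa\log(1/\epsilon))$ computation rounds,*
- *$O(D\kappa\log(1/\epsilon))$ communication rounds, which is $O(\Delta\kappa\log(1/\epsilon))$ for the choice of $D$ in Lemma 3.1.*

Up to constants, none of these bounds exceeds its counterpart in [1, Theorem 3.7]. For $\lambda\ge\mu_y$, all three improve by a factor of order at least $\sqrt{\mu_y/\mu_x}$. For $\mu_x=\mu_y$, there are three gains:

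- The factor $\log m$ disappears from the computation bound.
- The communication overhead no longer depends on $n$ or $\bar L/\mu_x$.
- When $\lambda<\mu_x$, the coefficient of $\log(1/\epsilon)$ in the LIFO bound drops by a factor $\log(e+\mu_x/\lambda)$.

## 4 The Lower Complexity Bounds

We use the linear-span class of [1, Definition 4.1], with $z^0=0$. It contains DAPPLE.

**Definition 4.1.** In a *LIFO algorithm*, node $i$ keeps subspaces $\mathcal M_i^x$ and $\mathcal M_i^y$, both initially $\{0\}$.

- A LIFO call evaluates $\nabla_xf_{i,j}$ and $\nabla_yf_{i,j}$ at a point of $\mathcal M_i^x\times\mathcal M_i^y$ and adds them to the respective spans.
- In a computation round, each node makes at most one call.
- In a communication round, each node adds its neighbors' subspaces to its own.
- The output of node $i$ lies in $\mathcal M_i^x\times\mathcal M_i^y$.

All choices, including the stopping time, may be adaptive and random.

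In the next three theorems, $m\ge2$, $n\ge1$, $0<\mu_x\le\mu_y\le L/2$ and $\bar L\ge L$ are arbitrary, and $\epsilon\le\epsilon_0$ for a universal constant $\epsilon_0>0$. All instances satisfy Assumptions 2.1–2.4. The bounds apply to any LIFO algorithm that gives a prescribed node an $\epsilon$-suboptimal output.

**Theorem 4.2.** *On every network, some instance requires $\Omega(Q)$ LIFO calls in expectation.*

**Theorem 4.3.** *On every network, some instance requires $\Omega(Q/m+\kappa\log(1/\epsilon))$ computation rounds in expectation.*

**Theorem 4.4.** *For every $\chi\ge2$, there are an $m$-node network with characteristic number $\chi$ and an instance on it that requires $\Omega(\Delta\kappa\log(1/\epsilon))$ communication rounds in expectation. This holds even if $\bar L=L$ and local computation is unlimited.*

The usual construction splits a chain between two distant sets of nodes. If $\bar L=L$, both sets must contain a constant fraction of the nodes, so their distance is only $O(\sqrt\chi)$.

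We instead give every link of the chain to a constant fraction of the nodes. Each node reveals the next direction mixed with a tag, and its next link is switched off on the span of the nearby tagged directions. Progress therefore needs a message from far away. At any given point only a few switches are in transition, which keeps the mean-squared smoothness at $O(L)$.

## 5 Conclusion

We have determined the three worst-case complexities of problem (1) for LIFO algorithms, for arbitrary ratios $\mu_y/\mu_x$ and $\bar L/L$, and attained them with a single method. The results are theoretical: DAPPLE has nested loops, large constants and a distinguished node, and we report no experiments. It remains to find a single-loop method with the same guarantees and to extend Theorem 4.4 beyond linear-span algorithms.

## Appendix

Appendix A contains two basic facts. Appendices B and C prove the upper and lower bounds, respectively.

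## A Some Basic Results

**Lemma A.1.** *The zero $z'$ of $G+\xi$ satisfies $|z'-z_F|_F\le\|\xi\|/\mu$.*

*Proof.* Strong convexity and strong concavity give
$$\mu|z'-z_F|_F^2\le\langle G(z')-G(z_F),z'-z_F\rangle\le\|\xi\|\,|z'-z_F|_F.\qquad\square$$

**Lemma A.2.** *Let $p(c)$ be the saddle point of $F_c$. For all $c$ and $e$,*
$$\frac\mu6|e|_F^2\le\varphi(c+e)-\varphi(c)-\langle c-p(c),e\rangle_\beta\le\|e\|_\beta^2.$$
*In particular, since $p(z_F)=z_F$, we have $\varphi(u)-\varphi(z_F)\ge\frac\mu6|u-z_F|_F^2$ for all $u$.*

*Proof.* Write $p(c)=(x,y)$ and $p(c+e)=(x',y')$, and let $E$ be the middle expression. We have
$$F_{c+e}(z)=F_c(z)+\langle c-z,e\rangle_\beta+\tfrac12\|e\|_\beta^2.$$
Using $\varphi(c+e)\ge F_{c+e}(x',y)$ and the $(\mu+\beta)$-strong convexity of $F_c(\cdot,y)$,
$$E\ge\frac{\mu+\beta}2\|x'-x\|^2-\beta\langle x'-x,e_x\rangle+\frac12\|e\|_\beta^2\ge\frac{\beta\mu}{2(\mu+\beta)}\|e_x\|^2+\frac\nu4\|e_y\|^2.$$
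This gives the lower bound, because $\beta\ge\mu/2$. Using $\varphi(c+e)\le F_{c+e}(x,y')$ and the $\nu/2$-strong concavity of $F_c(x,\cdot)$,
$$E\le-\frac\nu4\|y'-y\|^2-\frac\nu2\langle y'-y,e_y\rangle+\frac12\|e\|_\beta^2\le\frac\nu4\|e_y\|^2+\frac12\|e\|_\beta^2\le\|e\|_\beta^2.\qquad\square$$

## B The Proofs for Section 3

### B.1 The Proof of Lemma 3.1

Put $d_{ij}=g_{i,j}(z)-g_{i,j}(z')$. Let $d_i$ and $\bar d$ be the local and global means, and let $V=\frac1N\sum_{i,j}\|d_{ij}\|^2\le\bar L^2\|z-z'\|^2$. Unbiasedness is immediate.

For $m<b<N$, independence bounds the variance by $V/(m\lceil b/m\rceil)\le V/b$. For $b\le m$, the second moment is
$$\frac Vb+\frac{b-1}b\cdot\frac{m^2\|\bar d\|^2-\sum_i\|d_i\|^2}{m(m-1)}\le\frac Vb+\|\bar d\|^2.$$
A batch of size $S$ takes at most $4S$ calls, at most $2\lceil S/m\rceil$ computation rounds, and one application of (2). This gives the costs.

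It remains to bound the diameter $D_0$, for which we use the Chebyshev argument of [18]. Let $A$ and $B$ be the first and last $\lfloor D_0/3\rfloor+1$ nodes of a shortest path of length $D_0$. Put $t=\operatorname{dist}(A,B)-1\ge D_0/3-1$.

There is a polynomial $p$ of degree at most $t$ with $p(1)=1$ and $|p|\le2e^{-t/\sqrt\chi}$ on $[0,1-1/\chi]$. Hence
$$0=\mathbf 1_A^\top p(W)\mathbf 1_B\ge|A|^2/m-2e^{-t/\sqrt\chi}|A|,$$
and so $D_0\le3+3\sqrt\chi\log(6m/D_0)$. If $D_0>\sqrt\chi$, then $m>\sqrt\chi$ and this bound is $O(\Delta)$. Otherwise $D_0\le\min\{m,\sqrt\chi\}\le\Delta/\log2$. $\square$

### B.2 The Proof of Lemma 3.2

Let $r=\|s-z_F\|$, $\delta=1/72$ and $\theta=\eta\sigma\le1/9$. Let $\xi$ and $\zeta$ be the errors of the two batches in a step from $z$ to $z^+$. Then
$$\|z^+-z_F\|^2=\|z-z_F\|^2-2\eta\langle G(w)+\zeta,w-z_F\rangle+\|z^+-w\|^2-\|z-w\|^2,$$
$$\|z^+-w\|^2\le\tfrac13\|z-w\|^2+3\eta^2\big(\|\xi\|^2+\|\zeta\|^2\big).$$

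Write $Z$, $Y$ and $Z^+$ for the expected squared distances from $z$, $w$ and $z^+$ to $z_F$. The error $\zeta$ is centered given $w$, and $6\eta^2\bar L^2/b=\delta\theta/16$. Strong monotonicity and Lemma 3.1 give
$$Z^+\le Z-2\theta Y-\tfrac23\mathbb E\|z-w\|^2+\tfrac{\delta\theta}{16}\big(Z+Y+2r^2\big).$$
Since $\theta Y+\frac23\mathbb E\|z-w\|^2\ge\theta Z/2$, it follows that $Z^+\le(1-\theta/4)Z+\delta\theta r^2/8$. The final error is at most $(e^{-5}+\delta/2)r^2\le\delta r^2$.

There are $O(L/\sigma)$ batches, each of size at most $\min\{b+1,N\}$. Since $L/\sigma\le\bar L^2/\sigma^2$, the cost is as stated. $\square$

### B.3 The Proof of Lemma 3.3

Let $r=\|s-z_F\|$. Suppose that $\mathbb E\|z_{j-1}-z_F\|^2\le9^{1-j}r^2$, which holds for $j=1$. Then $\mathbb E\|z_{j-1}-s\|^2\le4r^2$. The batch error $\xi_j$ therefore satisfies
$$\varepsilon_j:=\big(\mathbb E\|\xi_j\|^2\big)^{1/2}/\mu\le\tfrac25\,3^{-j}r.$$
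Given $z_{j-1}$ and $\xi_j$, the solver receives an exact input for $G+\xi_j$. Lemma A.1 and Minkowski's inequality give
$$\big(\mathbb E|z_j-z_F|_F^2\big)^{1/2}\le\tfrac16\big(3^{1-j}r+\varepsilon_j\big)+\varepsilon_j\le\tfrac{29}{30}\,3^{-j}r.$$
This proves the first claim by induction.

For Debias, generate the infinite sequence $(z_j)$ independently of $J$. Almost surely its increments are absolutely summable and its limit is $z_F$. Conditionally on the sequence, the mean of $\tilde z$ is thus $z_1+\sum_{j\ge1}(z_{j+1}-z_j)=z_F$. Bounding the conditional variance by the second moment of $2^J(z_{J+1}-z_J)$,
$$\mathbb E|\tilde z-z_F|_F^2\le\sum_{j\ge1}2^j\,\mathbb E|z_{j+1}-z_j|_F^2\le\frac{16}9r^2\sum_{j\ge1}\Big(\frac29\Big)^j=\frac{32}{63}r^2\le\frac35r^2.$$

Step $j$ is executed with probability at most $2^{2-j}$. It calls $\mathcal A$ once and uses one further batch, of size at most $\min\{N,N^{3/4}(2b_j)^{1/4}\}$. Since $9^{1/4}<2$, summing over $j$ gives the stated cost. $\square$

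### B.4 The Proof of Lemma 3.4

**One step.** Condition on the history before step $t$ and drop the index $t$. Let $\xi=h_t-G(c)$. The operator of $F_c$ is
$$G_c(z)=G(z)+\big(\beta(x-c_x),\,-\tfrac\nu2(y-c_y)\big).$$
Thus $G_c(c)=G(c)$, and $G_c+\xi=G_{c+d}$ for $d=(-\xi_x/\beta,\,2\xi_y/\nu)$. We have $\|d\|_\beta^2\le\|\xi\|^2/\beta$, so the choice of $b$ gives
$$\mathbb Ed=0,\qquad\mathbb E\|d\|_\beta^2\le T^{-3}\|c-s\|_\beta^2.\tag{3}$$

Given $d$, Debias runs on $F_{c+d}$ from the point $c$ with exact input. The squared norm attached to this problem is $\|\cdot\|_\beta^2/\beta$. By Lemma 3.3,
$$\bar v:=\mathbb E[v\mid d]=c-p(c+d),\qquad\mathbb E\|v\|_\beta^2\le\tfrac85\,\mathbb E\|\bar v\|_\beta^2.\tag{4}$$

Apply both inequalities of Lemma A.2 at the base point $c+d$, where $c+d-p(c+d)=\bar v+d$. For every fixed $u$ and $0<\alpha\le1/16$,
$$\varphi(c-\alpha v)-\varphi(u)\le\langle\bar v+d,c-u\rangle_\beta-\alpha\langle\bar v+d,v\rangle_\beta+\|\alpha v+d\|_\beta^2.$$
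The last two terms have expectation
$$-\alpha\mathbb E\|\bar v\|_\beta^2+\alpha\mathbb E\langle d,v\rangle_\beta+\alpha^2\mathbb E\|v\|_\beta^2+\mathbb E\|d\|_\beta^2.$$
We now use (4), the inequality $\alpha\langle d,v\rangle_\beta\le\alpha^2\|v\|_\beta^2+\frac14\|d\|_\beta^2$, and $\frac58\alpha-2\alpha^2\ge\frac\alpha2$. They give
$$\mathbb E\varphi(c-\alpha v)\le\varphi(u)+\langle\mathbb Ev,c-u\rangle_\beta-\frac\alpha2\mathbb E\|v\|_\beta^2+\frac54\mathbb E\|d\|_\beta^2.\tag{5}$$

**The Lyapunov function.** Put $a_t=t/32$, $A_t=t(t+1)/64$ and $\alpha_t=a_t^2/A_t\le1/16$. Then
$$A_t=A_{t-1}+a_t,\qquad A_tc_t=A_{t-1}u_{t-1}+a_tw_{t-1},\qquad u_t=c_t-\alpha_tv_t.$$
Define
$$\Phi_t=A_t\big(\varphi(u_t)-\varphi(z_F)\big)+\tfrac12\|w_t-z_F\|_\beta^2.$$
Add (5) at $u=u_{t-1}$ and at $u=z_F$, with weights $A_{t-1}$ and $a_t$, and expand $\|w_{t-1}-a_tv_t-z_F\|_\beta^2$. The terms involving $v_t$ cancel. By (3),
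$$\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}+\tfrac54A_tT^{-3}\,\mathbb E\|c_t-s\|_\beta^2.$$

Let $r=\|s-z_F\|_\beta$, so that $\Phi_0=r^2/2$. Suppose that $\mathbb E\Phi_k\le r^2$ for all $k<t$. Then $\mathbb E\|w_k-z_F\|_\beta^2\le2r^2$ for these $k$. For $k\le t$, the point $c_k$ is a convex combination of $w_0,\dots,w_{k-1}$ with deterministic weights, so
$$\mathbb E\|c_k-s\|_\beta^2\le(1+\sqrt2)^2r^2\le6r^2.$$
Since $\sum_{k\le T}A_k\le T^3/32$, we obtain $\mathbb E\Phi_t\le(\frac12+\frac{15}{64})r^2\le r^2$. By induction, $\mathbb E\Phi_T\le r^2$. Lemma A.2 and $A_T\ge T^2/64$ finish the proof. $\square$

### B.5 The Proof of Lemma 3.5

Run Accel with $\beta=\nu/2$, $T=\lceil120\sqrt{\nu/\mu}\rceil$, $b=T^3\bar L^2/\beta^2$ and $\mathcal A=\mathrm{EG}$. The $F_c$ are auxiliary problems with equal moduli, so Lemma 3.2 applies to them. Lemma 3.4 gives the contraction factor $192\nu/(\mu T^2)\le1/72$.

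By Lemmas 3.2 and 3.3, the expected number of batches is $O(TL/\nu)=O(L/\sqrt{\mu\nu})$. Their expected total size is
$$O\Big(\frac{T^4\bar L^2}{\nu^2}+TN^{3/4}\sqrt{\bar L/\nu}\Big)=O\Big(\frac{\bar L^2}{\mu^2}+N^{3/4}\sqrt{\bar L/\mu}\Big).$$
The first term is at most a constant times the second, because $\bar L/\mu\le2\sqrt N$. $\square$

### B.6 The Proof of Lemma 3.6

Let $F$ be $f$ plus any affine function, with moduli $(\mu_x,\mu_y)$. We first construct a $1/72$-solver of cost $O(N\Lambda,\kappa)$. In Cases I and II we have $\lambda<L$, and hence $\lambda=\bar L/\sqrt N$.

**Case I: $\lambda<\mu_x$.** Lemma 3.5 applies to $F$ and gives cost $O(N\sqrt{\lambda/\mu_x},\kappa)$.

**Case II: $\mu_x\le\lambda<\mu_y$.** Put $\beta=\lambda/2$ and $r=\|s-z_F\|$. Let $H$ be the auxiliary problem with operator $G(\cdot)+\lambda(\cdot-s)$ and moduli $(\lambda,\mu_y)$. Apply the solver of Lemma 3.5 to $H$ with input $(s,h)$, and call its output $w$.

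Lemma A.1, applied to $H$, gives $|z_H-z_F|_H\le r$. In particular $\|s-z_H\|\le2r$. It follows that
$$\mathbb E\|w-z_F\|_\beta^2=\tfrac\lambda2\,\mathbb E|w-z_F|_H^2\le\tfrac\lambda2\big(r+\tfrac{2r}6\big)^2\le\lambda r^2.$$

Compute $G(w)=h+\mathrm{Diff}_N(w,s)$. Run Accel from $w$ with $T=\lceil170\sqrt{\lambda/\mu_x}\rceil$ and $b=N$. For the $F_c$, whose moduli are $(\lambda/2,\mu_y/2)$, use the solver of Lemma 3.5. By Lemma 3.4, the error is at most $384r^2/170^2\le r^2/72$.

The initial solve and each accelerated step cost $O(N,L/\sqrt{\lambda\mu_y})$. The total is $O(N\sqrt{\lambda/\mu_x},\kappa)$.

**Case III: $\lambda\ge\mu_y$.** Put $\beta=\mu_y/2$, so that $F_c$ has moduli $(\beta,\beta)$. We first build a solver for $F_c$.

At the current point $z$, obtain $G_c(z)$ from the solver's input and one batch of size $N$. Apply Debias with EG, starting at $z$, to the operator $G_c(\cdot)+\lambda(\cdot-z)$ with moduli $(\lambda,\lambda)$. This gives an estimate $\tilde q$ of its zero $q$. Set $z^+=(z+\tilde q)/2$.

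Let $p=p(c)$ and $v=z-q=G_c(q)/\lambda$. Strong monotonicity gives $\langle v,z-p\rangle\ge\|v\|^2+\frac\beta\lambda\|q-p\|^2$. By Lemma 3.3,
$$\begin{aligned}\mathbb E\|z^+-p\|^2&\le\|z-p\|^2-\langle v,z-p\rangle+\tfrac25\|v\|^2\\&\le\|z-p\|^2-\tfrac12\|v\|^2-\tfrac\beta\lambda\|q-p\|^2\\&\le\Big(1-\frac\beta{4\lambda}\Big)\|z-p\|^2.\end{aligned}$$
Hence $\lceil20\lambda/\beta\rceil$ such steps form a $1/72$-solver for $F_c$.

Each step costs $O(N,L/\lambda)$, because $\min\{\bar L^2/\lambda^2,NL/\lambda\}\le N$. The solver therefore costs $O(N\lambda/\mu_y,L/\mu_y)$. Use it in Accel with $T=\lceil120\sqrt{\mu_y/\mu_x}\rceil$ and $b=N$. By Lemmas 3.3 and 3.4, this is a $1/72$-solver for $F$ of cost $O(N\lambda/\sqrt{\mu_x\mu_y},\kappa)$.

**Deterministic budgets.** Let $(S,R)$ be the cost bound just obtained. Abort and return $s$ if the total size is about to exceed $144S$, or the number of batches is about to exceed $144R$. By Markov's inequality, this happens with probability at most $1/72$. The output then satisfies
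$$\mathbb E\|z-z_F\|^2\le\big(\tfrac1{72}+\tfrac1{72}\big)\|s-z_F\|^2.$$
This is the required guarantee for the moduli $(\mu_x,\mu_x)$. $\square$

### B.7 The Proof of Theorem 3.7

The algorithm performs $k=\lceil\log_9(1/\epsilon)\rceil$ refinement steps in total. By Lemmas 3.3 and 3.6, its output is $\epsilon$-suboptimal.

Each of the $\lceil k/J\rceil$ passes computes one full gradient, which we count as a batch of size $N$. In each pass, the batches of Refine outside $\mathcal A_f$ have total size $O(N)$. This is clear for $J=1$. For $J\ge2$, we have $\lambda=\bar L/\sqrt N$ and
$$\sum_{j\le J}\lceil b_j\rceil=O\big(9^JN\lambda^2/\mu_x^2\big)=O(N).$$

Since $J=\Theta(\log(e+\mu_x/\lambda))$, the total size is $O(N+Nk/J+kN\Lambda)=O(Q)$. The number of batches is $O(k\kappa)$. Lemma 3.1 now gives the three bounds. $\square$

## C The Proofs for Section 4

All instances are built from one chain. For $a>0$ and $a'\in\{0,a\}$, put $A=a'+a^2/\mu_y$ and define $q\in(0,1)$ by $(1-q)^2/q=\mu_x/A$. Choose $d\ge2$ with $q^{2d}\le\epsilon$ and $q^{2d-2}\le1-q$.

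On $\mathbb R^d$, let $(Bx)_k=x_k-x_{k+1}$ for $k<d$, and let $(Bx)_d=\sqrt{1-q}\,x_d$. Define
$$\rho(x,y)=\tfrac{\mu_x}2\|x\|^2-\tfrac{\mu_y}2\|y\|^2,\qquad\psi(x,y)=\tfrac{a'}2\|Bx\|^2+a\langle Bx,y\rangle-x_1.$$
We use the same formula for $\rho$ in every dimension. Since $\|B\|\le2$, the function $\psi$ is $6a$-smooth. If $x$ and $y$ are supported on the first $k$ coordinates, both partial gradients of $\psi$ are supported on the first $k+1$.

**Lemma C.1.** *Let $\epsilon\le1/16$ and let $z$ be $\epsilon$-suboptimal for $\rho+\psi$. Suppose that its $x$-part is supported on the first $k$ coordinates, where $k\ge0$ is a random integer. Then $\mathbb Ek\ge1/2$ and*
$$\mathbb Ek\ge\frac{\log(1/\epsilon)}{8\log(1+\sqrt{\mu_x/A})}\ge\frac{a\log(1/\epsilon)}{8\sqrt{\mu_x\mu_y}}.$$

*Proof.* The saddle point satisfies $(\mu_xI+AB^\top B)x^*=e_1$ and $y^*=(a/\mu_y)Bx^*$. Substitution shows that $x^*$ is a positive multiple of $(q,q^2,\dots,q^d)$.

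The choice of $d$ gives $\|Bx^*\|^2\le2(1-q)^2\|x^*\|^2$. Also $(1-q)^2\le\mu_x\mu_y/a^2$. Hence $\|z^*\|^2\le3\|x^*\|^2$. This implies $\Pr(k=0)\le3\epsilon$, and so $\mathbb Ek\ge1/2$. It also implies
$$\|z-z^*\|^2\ge\tfrac13\big(q^{2k}-q^{2d}\big)\|z^*\|^2.$$
By Jensen's inequality, $q^{2\mathbb Ek}\le4\epsilon\le\sqrt\epsilon$. Finally, $q^{-1/2}\le1+\sqrt{\mu_x/A}$ and $\sqrt{\mu_x/A}\le\sqrt{\mu_x\mu_y}/a$. $\square$

### C.1 The Proof of Theorem 4.2

Take $a=a'=\lambda/12$. Split $z$ into $N$ blocks $z^{(l)}\in\mathbb R^d\times\mathbb R^d$, and let the $l$-th component be $\rho(z)+N\psi(z^{(l)})$. The global objective is a direct sum of $N$ copies of $\rho+\psi$. Its smoothness constant is at most $\mu_y+\lambda/2\le L$. The mean-squared constant is at most $\mu_y+\sqrt N\lambda/2\le\bar L$.

If component $l$ has been queried $k_l$ times, block $l$ of every stored vector is supported on its first $k_l$ coordinates. Apply Lemma C.1 to a uniformly random block. Since $\sqrt{A/\mu_x}=\Theta(\Lambda)$,
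$$\mathbb E\sum_lk_l=\Omega\Big(N+\frac{N\log(1/\epsilon)}{\log(1+1/\Lambda)}\Big).$$
If $\lambda\ge\mu_x$, then $\Lambda\ge1$ and $1/\log(1+1/\Lambda)=\Theta(\Lambda)$. Otherwise $\Lambda=\Theta(\sqrt{\lambda/\mu_x})$ and $\log(1+1/\Lambda)=\Theta(\log(e+\mu_x/\lambda))$. In both cases the bound is $\Omega(Q)$. $\square$

### C.2 The Proof of Theorem 4.3

A computation round contains at most $m$ calls, so Theorem 4.2 gives $\Omega(Q/m)$ rounds.

Alternatively, let every component equal $\rho+\psi$ with $a=a'=L/12$. Each computation round extends the support by at most one coordinate, so Lemma C.1 gives $\Omega(\kappa\log(1/\epsilon))$ rounds. Choose the instance with the larger bound. $\square$

### C.3 The Proof of Theorem 4.4

Take $a'=0$ and order the coordinates as $(t_1,\dots,t_{2d})=(x_1,y_1,\dots,x_d,y_d)$. Then
$$\psi=a\sum_{k=1}^{2d-1}\sigma_kt_kt_{k+1}-t_1,\qquad|\sigma_k|\le1.$$
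We call the $k$-th summand *link $k$*. All $n$ components at node $i$ will equal one function $f_i$.

For an integer $r\ge1$, an *$r$-labelling* of a graph assigns a color $c(i)\in[M]$ and a sign $s_i\in\{\pm1\}$ to each of $m'\ge m/3$ nodes, subject to three conditions:

1. The $2M$ color–sign classes have equal size.
2. Nodes with the same color and opposite signs are at distance greater than $2r$.
3. Let $C(c)$ be the set of colors found within distance $r$ of some node of color $c$. There is a $K\ge1$ with $8K^6\le M$ and $|C(c)|\le K$ for all $c$.

**Lemma C.2.** *On a graph with an $r$-labelling, some instance with $\bar L=L$ requires $\Omega(r\kappa\log(1/\epsilon))$ communication rounds in expectation.*

*Proof.* **Construction.** Replace each scalar $t_k$ by a block $\mathbf t_k\in\mathbb R^{M+1}$, with orthonormal basis $e_0,\dots,e_M$. Odd blocks form $x$ and even blocks form $y$. Give each labelled node the vector $v_i=e_0+s_ie_{c(i)}$.

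Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For $w=(\mathbf t,\mathbf t')\ne0$, define
$$\omega_c(w)=\frac{\sum_{c'\in C(c)}\langle e_{c'},\mathbf t\rangle^2}{\|\mathbf t\|^2+\|\mathbf t'\|^2},\qquad\phi_c=\phi\big((K+1)\omega_c\big),\qquad\bar\phi=\frac1M\sum_c\phi_c.$$

The relation $c'\in C(c)$ is symmetric, so $\sum_c\omega_c\le K$. Call $c$ *exceptional at $w$* if $(K+1)\omega_c(w)\ge1/2$. At most $2K(K+1)\le4K^2$ colors are exceptional, and every other $\phi_c$ equals $1$ near $w$. In particular $\bar\phi\ge1/2$.

Put $\pi_c=\phi_c/\bar\phi$ and
$$\Gamma_i(\mathbf t,\mathbf t')=\pi_{c(i)}(\mathbf t,\mathbf t')\,\langle e_0,\mathbf t\rangle\langle v_i,\mathbf t'\rangle,\qquad\Gamma_i(0)=0.$$
Unlabelled nodes hold $\rho$. Labelled nodes hold
$$f_i=\rho+\frac m{m'}\Big(a\sum_{k=1}^{2d-1}\sigma_k\Gamma_i(\mathbf t_k,\mathbf t_{k+1})-\langle v_i,\mathbf t_1\rangle\Big).$$

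**The global objective.** The signs cancel within each color, and $\frac1M\sum_c\pi_c=1$. Hence $f$ equals $\rho$ plus $\psi$ evaluated at the scalars $\langle e_0,\mathbf t_k\rangle$. Assumption 2.1 holds, and the saddle point is that of the scalar chain placed along $e_0$.

**Smoothness.** Each $\Gamma_i$ is smooth away from zero and homogeneous of degree two. It is therefore continuously differentiable with $\nabla\Gamma_i(0)=0$, and it suffices to bound its Hessian at points with $\|w\|=1$.

At such points, the first two derivatives of $\omega_c$ have operator norm $O(1)$, since $\omega_c$ is the Rayleigh quotient of an orthogonal projection. The first two derivatives of $\phi_c$ are thus $O(K^2)$ for exceptional $c$, and zero otherwise. Those of $\bar\phi$ are $O(K^4/M)=O(1)$.

Since $\bar\phi\ge1/2$, the norm $\|\nabla^2\Gamma_i(w)\|$ is $O(K^2)$ if $c(i)$ is exceptional, and $O(1)$ otherwise. For a universal constant $C_0\ge1$ and every $w\ne0$, we obtain
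$$\frac1{m'}\sum_{i\text{ labelled}}\|\nabla^2\Gamma_i(w)\|^2=O\Big(1+\frac{K^6}M\Big)\le C_0^2.$$
Integrating along a segment and applying Jensen's inequality gives
$$\frac1{m'}\sum_{i\text{ labelled}}\|\nabla\Gamma_i(w)-\nabla\Gamma_i(w')\|^2\le C_0^2\|w-w'\|^2.$$

Links of the same parity act on disjoint blocks. The mean-squared constant of the $f_i$ is therefore at most $\mu_y+2C_0a\sqrt{m/m'}\le\mu_y+4C_0a$. With $a=L/(8C_0)$, this is at most $L$. Assumptions 2.2 and 2.3 follow.

**Two local properties.** For any node $i$, let
$$E_i(\tau)=\operatorname{span}\{v_j:\ j\text{ labelled},\ \operatorname{dist}(i,j)\le\tau\}.$$
For a labelled node $i$, we claim:

(a) $\nabla_{\mathbf t'}\Gamma_i(\mathbf t,\mathbf t')\in\operatorname{span}\{v_i,\mathbf t'\}$ for all $\mathbf t,\mathbf t'$.

(b) $\nabla\Gamma_i(\mathbf t,0)=0$ for all $\mathbf t\in E_i(r)$.

Property (a) holds because each $\pi_c$ depends on $\mathbf t'$ only through $\|\mathbf t'\|^2$.

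For (b), we may assume $\mathbf t\ne0$. By condition 2, each color appears with at most one sign within distance $r$ of $i$. Thus $\mathbf t=\sum_{c\in C(c(i))}\alpha_c(e_0\pm e_c)$, with one sign for each color. By Cauchy–Schwarz, $\|\mathbf t\|^2\le(K+1)\sum_c\alpha_c^2$, and so $\pi_{c(i)}(\mathbf t,0)=0$. The factor $\langle v_i,\mathbf t'\rangle$ also vanishes at this point, so the product rule gives (b).

**Speed of progress.** We prove the following invariant by induction. After $(k-1)(r+1)+\tau$ communication rounds, where $0\le\tau\le r$, and any number of calls, every point in the memory of node $i$ has $\mathbf t_k\in E_i(\tau)$ and $\mathbf t_l=0$ for all $l>k$.

The invariant holds initially. Consider a call at node $i$.

- The term $\rho$ only rescales blocks.
- The linear term contributes a multiple of $v_i\in E_i(0)$ to block 1.
- Links before link $k-1$ do not affect block $k$ or later blocks.
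- By (a), link $k-1$ contributes an element of $E_i(\tau)$ to block $k$.
- By (b), link $k$ and all later links contribute nothing.

So calls preserve the invariant. If $\tau<r$, a communication round replaces $\tau$ by $\tau+1$. If $\tau=r$, all blocks after block $k$ are still zero after the round. The invariant then holds with $k+1$ in place of $k$ and with $\tau=0$.

After $R$ rounds, only the first $1+\lfloor R/(r+1)\rfloor$ blocks can therefore be nonzero. The $e_0$-coordinates of an $\epsilon$-suboptimal output are $\epsilon$-suboptimal for the scalar chain. Lemma C.1 gives
$$1+\frac{\mathbb ER}r\ge\frac{\kappa\log(1/\epsilon)}{64C_0}.$$
For sufficiently small $\epsilon_0$ the right side is at least $2$, which proves the lemma. $\square$

**Lemma C.3.** *There is a universal constant $C_1$ such that, whenever $m\ge C_1\sqrt\chi$, some $m$-node graph of maximum degree three has Laplacian spectral gap $\Omega(1/\chi)$ and an $r$-labelling with $r=\Omega(\Delta)$.*

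*Proof.* Put $\ell=\lceil\sqrt\chi\rceil$ and $M=\lfloor m/(8\ell)\rfloor$. By choosing $C_1$, we may assume that $M$ exceeds any fixed constant. Note that $8\ell M\le m\le16\ell M$.

For every sufficiently large even order, there is a 3-regular graph whose second adjacency eigenvalue is at most $2.9$ [19]. Let $H$ be such a graph on $2M$ vertices. Its Laplacian gap is at least $1/10$. Subdivide its $3M$ edges as evenly as possible to obtain exactly $m$ nodes. Each edge becomes a path with between $2\ell$ and $6\ell$ interior nodes.

**The spectral gap.** For a function $u$ on the nodes, let $\mathcal E_e$ be the sum of its squared increments along path $e$, and let $\mathcal E=\sum_e\mathcal E_e$. Let $\bar u$ be the mean of $u$ over the vertices of $H$. The gap of $H$ and Cauchy–Schwarz give
$$\sum_{v\in H}(u_v-\bar u)^2\le70\ell\,\mathcal E.$$
If node $i$ lies on a path $e$ with endpoint $v$, then $(u_i-\bar u)^2\le2(u_v-\bar u)^2+14\ell\,\mathcal E_e$. Summing over $i$ gives $\sum_i(u_i-\bar u)^2=O(\ell^2)\mathcal E$. Hence the gap is $\Omega(1/\chi)$.

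**The labelling.** Let $k_0=\lfloor\frac17\log_2M\rfloor$ and $r=\ell k_0$. Then $r=\Omega(\Delta)$. A ball of radius $k_0$ in $H$ has at most $3\cdot2^{k_0}\le M$ vertices. The graph that joins vertices at $H$-distance greater than $k_0$ therefore has minimum degree at least $M$. By Dirac's theorem it has a Hamiltonian cycle, and hence a perfect matching.

Give each matched pair its own color, with opposite signs on its two vertices. Extend the label of each vertex to the nearest $\ell$ interior nodes on each of its three paths. These clusters are disjoint, have equal size, and contain $2M(3\ell+1)\ge m/3$ nodes in total.

Clusters whose centers are at $H$-distance $k>k_0$ are at distance at least $(2\ell+1)k-2\ell>2r$. This gives condition 2. It also gives condition 3 with $K=6\cdot2^{k_0}$, since $8K^6\le8\cdot6^6M^{6/7}\le M$ for large $M$. $\square$

*Proof of Theorem 4.4.* We first find a graph of maximum degree at most three, with Laplacian gap at least $c_0/\chi$ for a universal $c_0>0$, on which the lower bound holds. For $m\ge C_1\sqrt\chi$, Lemmas C.2 and C.3 provide one.

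For $m<C_1\sqrt\chi$, use the path on $m$ nodes, whose gap is at least $4/m^2$, with the standard splitting of [1, 14]. Every node holds $\rho$. The first $\lceil m/4\rceil$ nodes also hold the linear term and the odd links, and the last $\lceil m/4\rceil$ nodes hold the even links. These terms are weighted by $m/\lceil m/4\rceil\le4$. With $a=L/8$, every $f_i$ is $L$-smooth.

The two sets are at distance at least $m/4$, and each new coordinate after $t_2$ requires another crossing between them. After $R$ rounds, the support thus has length at most $2+4R/m$. For small $\epsilon_0$, Lemma C.1 gives $\mathbb ER=\Omega(m\kappa\log(1/\epsilon))$. This suffices because $m\ge\Delta$.

It remains to obtain the characteristic number $\chi$ exactly. Let $\mathcal L$ be the Laplacian of the chosen graph, and put $W_0=I-\mathcal L/6$ and $p=\lceil12/c_0\rceil$. Since $\chi\ge2$,
$$\lambda_2(W_0^p)\le e^{-2/\chi}\le1-1/\chi.$$
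For a suitable $\theta\in(0,1]$, the matrix $W=(1-\theta)I+\theta W_0^p$ therefore has characteristic number $\chi$. It satisfies Assumption 2.4 for the network that joins nodes at distance at most $p$ in the chosen graph. One round on this network can be simulated by $p$ rounds on the chosen graph. Since $p$ is a universal constant, the lower bound carries over. $\square$
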